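# Information Geometry of Wide Boltzmann Machines: Projection and Learning Without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For a Boltzmann machine without hidden units, the divergence from a given distribution has no local minimum other than the global one, and natural gradient learning follows an $m$-geodesic. The present paper extends these two properties to fully connected machines with sufficiently many hidden units. If the given distribution is supported on $L$ states, then with $6(L+1)^{3/2}$ hidden units every local minimum is global. With $2(L+1)$ hidden units, the divergence has infimum zero on every connected component of its strict sublevel sets. With $O(4^n)$ hidden units and $n$ visible units, the natural gradient equation has a solution that traces the whole $m$-geodesic from any initial machine to any target. No genericity or random initialization is assumed. Connections among hidden units are essential: without them, spurious local minima persist however many units are added.**

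## I. Introduction

Learning moves a neural network through the manifold of all networks of a given architecture. It is therefore not enough to know that the manifold contains a good network. One also needs to know whether that network can be reached by descent from wherever learning begins.

Amari, Kurata, and Nagaoka [1] settled this question for Boltzmann machines (Ackley, Hinton, and Sejnowski [2]) without hidden units. Their manifold is $e$-flat, so the divergence from an environmental distribution has a single local minimum, the $m$-projection [1, Theorem 4]. Riemannian steepest descent, now called natural gradient learning (Amari [3]), approaches it along an $m$-geodesic [1, Theorem 5]. With hidden units, flatness is lost. For that case they pointed to the occurrence of local minima and proved that alternating projections decrease the divergence [1, Theorem 8] (see also Byrne [4]).

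Later work showed that enough hidden units can approximate any distribution (Younes [5], Le Roux and Bengio [6], Montúfar and Rauh [7]). For restricted Boltzmann machines, the Jacobian has the largest possible rank at generic weights (Montúfar and Morton [8]). These results leave open what happens at singular weights, where any spurious minimum of a wide machine must lie. Rates of approach to stationarity are known for alternating projections (Kunstner *et al.* [9]). The natural gradient has been analyzed at nonsingular points of overparameterized models (van Oostrum *et al.* [10]), on the full simplex (Datar and Ay [11]), and from random initial weights (Zhang *et al.* [12], Khoo and Pan [13]). The closest results on the entire weight space that we know concern feedforward networks. Wide networks have no spurious valleys (Venturi *et al.* [14], Nguyen [15]), yet they can have spurious local minima at every width (Ding *et al.* [16]).

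The present paper shows that fully connected Boltzmann machines behave better. It will be proved that, once there are enough hidden units, the map from weights to visible probabilities is open at every point, singular points included. Hence no spurious local minimum exists, whether strict or degenerate. The number of hidden units required is polynomial in the number of distinct training patterns and does not depend on their dimension. We then construct learning trajectories that follow the $m$-geodesic from an arbitrary initial machine.

Several ideas come from elsewhere. Openness was used to study loss functions by Nouiehed and Razaviyayn [17]. Lemma 1 is a deterministic form of stochastic localization (Eldan [18]), which Eldan, Koehler, and Zeitouni [19] applied to Ising models while preserving an expectation. Its proof uses the penalization method of viscosity solutions [20]. Lemma 3 draws on tropical geometry (Bieri and Groves [21], Dickenstein and Tabera [22]). The standard algebraic facts we need are stated in the Appendix.

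## II. Boltzmann Machines with Hidden Units

### A. The Stationary Distribution

Consider a fully connected machine with $n$ visible units $x$ and $M$ hidden units $h$, and put $N=n+M$. We let the units take the values $\pm1$, which differs from the $0,1$ convention by a linear change of weights. A state is written

$$s=(s_0,s_1,\dots,s_N)=(1,x,h),$$

where the constant unit $s_0$ carries the thresholds.

Let $\mathcal Q$ be the linear space of functions

$$f(s)=w_\emptyset+\sum_{0\le i<j\le N}w_{ij}s_is_j=\sum_{e\in E}w_eT_e(s), \tag{1}$$

where $E$ consists of $\emptyset$ and the pairs $\{i,j\}$. We give $\mathcal Q$ the Euclidean norm of the coefficients. Since $s_i^2=1$, it contains every polynomial of degree at most two in the units.

To $f$ we attach the measure $\rho_f(s)=e^{f(s)}$. Normalizing $\rho_f$ removes $w_\emptyset$ and gives the stationary distribution of the machine with weights $w=(w_{ij})$. Its visible marginal is denoted by $p_w$. For a measure $\rho$ and a function $g$, we write $\rho[g]=\sum_s\rho(s)g(s)$.

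### B. Learning

Let $q$ be a distribution of the visible units, possibly with zeros. Learning seeks to minimize

$$D(w)=\sum_xq(x)\log\frac{q(x)}{p_w(x)}. \tag{2}$$

Let $G(w)=\sum_xp_w(x)\nabla\log p_w(x)\nabla\log p_w(x)^{\mathsf T}$ be the Fisher information matrix. Natural gradient learning is the equation

$$G(w)\,\dot w=-\nabla D(w). \tag{3}$$

We write it in this form because $G$ is singular for a wide machine. The $m$-geodesic from $p$ to $q$ is the segment

$$\gamma_t=q+e^{-t}(p-q),\qquad t\ge0. \tag{4}$$

### C. Cells and Fibers

When $q$ has few atoms, only a few probabilities enter (2). We therefore fix a partition of the visible states into $K$ nonempty *cells* $C_1,\dots,C_K$, and define

$$Z:\mathcal Q\to\mathbb R^K,\qquad Z_\alpha(f)=\rho_f[1_{C_\alpha}].$$

A level set $Y=Z^{-1}(z)$ is called a *fiber*. A point $f$ is *regular* if the differential

$$dZ(f):\ g\longmapsto\big(\rho_f[1_{C_\alpha}g]\big)_\alpha$$

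maps $\mathcal Q$ onto $\mathbb R^K$.

In the coordinates $y_e=e^{w_e}$, each $\rho_f(s)=\prod_ey_e^{T_e(s)}$ is a Laurent monomial. The word *semialgebraic* always refers to these coordinates. The fibers and the set of regular points are semialgebraic.

## III. The Geometry of a Fiber

### A. A Maximum Principle

Let $E_j$ be the set of the $N$ connections at unit $j$, for $0\le j\le N$. We call

$$U_j=\operatorname{span}\{T_e:e\in E_j\}$$

the *star* at $j$. An element $u\in U_j$ is $s_j$ times a linear form $\ell(s)$, so that

$$u^2=\ell^2\in\mathcal Q. \tag{5}$$

This is the basic consequence of full connectivity.

Whenever $u$ and $u^2$ belong to $\mathcal Q$, define for a smooth function $\Psi$

$$\Delta_u\Psi(f)=\frac{d^2}{dt^2}\Psi\Big(f+tu-\frac{t^2}{2}u^2\Big)\Big|_{t=0}=\partial_u^2\Psi(f)-\partial_{u^2}\Psi(f).$$

Along this curve the measure is $\rho_f\,(1+tu+O(t^3))$. Hence, if a vector $A(f)$ depends linearly on $\rho_f$ and $a$ is constant,

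$$\Delta_u|A-a|^2=2|\partial_uA|^2. \tag{6}$$

*Lemma 1:* Let $U\subset\mathcal Q$ be a subspace with $\dim U>K$ and $u^2\in\mathcal Q$ for all $u\in U$. Let $\Psi$ be smooth near a point $f$ of a fiber $Y$, and suppose that $\Psi|_Y$ has a local maximum at $f$. Then $\Delta_u\Psi(f)\le0$ for some unit vector $u\in U$.

*Proof:* Put $z=Z(f)$. Take a small closed ball about $f$ within which $f$ maximizes $\Psi|_Y$. Let $f_\lambda$ maximize

$$\Psi(f')-|f'-f|^4-\lambda|Z(f')-z|^2$$

over this ball. The maximum is at least $\Psi(f)$. Therefore every limit point $f'$ of $f_\lambda$, as $\lambda\to\infty$, lies in $Y$ and satisfies $\Psi(f')-|f'-f|^4\ge\Psi(f)$. It follows that $f_\lambda\to f$, so $f_\lambda$ is an interior maximum for large $\lambda$.

Since $\dim U>K$, there is a unit vector $u_\lambda\in U$ with $dZ(f_\lambda)u_\lambda=0$. By (6), the operator $\Delta_{u_\lambda}$ annihilates the last term at $f_\lambda$. The second derivative along any curve through a maximum is nonpositive, so

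$$\Delta_{u_\lambda}\Psi(f_\lambda)\le\Delta_{u_\lambda}|\cdot-f|^4(f_\lambda)\longrightarrow0.$$

Any limit point of $u_\lambda$ has the required property. ∎

The lemma makes no assumption on the rank of $dZ$. It implies that even a fiber consisting of singular points must be large.

*Lemma 2:* If a fiber $Y$ is a smooth submanifold near $f$, then $T_fY\cap U_j$ has codimension at most $K$ in $U_j$, for every $j$.

*Proof:* Otherwise there is a subspace $U\subset U_j$ of dimension $K+1$ with $U\cap T_fY=\{0\}$. The function $\Psi=\operatorname{dist}(\cdot,Y)^2$ is smooth near $f$ and constant on $Y$. Its gradient vanishes at $f$, and its Hessian there is twice the projection onto the normal space. Thus $\Delta_u\Psi(f)>0$ for all nonzero $u\in U$. By (5), this contradicts Lemma 1. ∎

### B. The Singular Set

We next show that the set on which a fixed relation holds among the rows of $dZ$ cannot be so large.

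*Lemma 3:* Let $W\subset\mathcal Q$ be a connected Nash manifold. Suppose that $T_fW\cap U_j$ has codimension at most $k$ in $U_j$ for every $f\in W$ and every $j$, and that

$$1+M+\binom M2>k^2(2k+1). \tag{7}$$

Then no nonzero constant vector $\xi\in\mathbb R^K$ satisfies $\xi^{\mathsf T}dZ=0$ throughout $W$.

*Proof:* Suppose that such a $\xi$ exists, and write $\xi(x)=\xi_\alpha$ for $x\in C_\alpha$. The functions $y_e$ on $W$ generate a field $\mathbb F$ over $\mathbb R$. In this field,

$$\sum_s\xi(x)\,g(s)\prod_ey_e^{T_e(s)}=0\qquad\text{for every }g\in\mathcal Q. \tag{8}$$

We shall find a valuation and a function $g$ for which the terms of (8) cannot cancel.

Put $d=\dim W$, and choose $d$ of the $y_e$ that form a transcendence basis of $\mathbb F$. There is a real valuation $v$ of $\mathbb F$, trivial on $\mathbb R$, whose values on this basis are linearly independent over $\mathbb Q$. Then

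$$\mathcal T=\Big\{a\in\mathbb Q^E:\sum_ea_ev(y_e)=0\Big\}$$

has dimension at most $|E|-d$.

Fix $j$. The projection of $W$ that forgets the coordinates in $E_j$ has rank at most $d-N+k$ everywhere. Hence the $y_e$ with $e\notin E_j$ generate a field of transcendence degree at most $d-N+k$, and their values span a rational space of at most that dimension. Therefore

$$\dim\big(\mathcal T\cap\mathbb Q^{E\setminus E_j}\big)\ge(|E|-N)-(d-N+k)=|E|-d-k.$$

It follows that the projection of $\mathcal T$ onto the coordinates in $E_j$ has dimension at most $k$. Let $R_j$ be its real span. We regard $R_j$ as a subspace of $\mathbb R^{N+1}$, placing the coordinate $\{i,j\}$ in position $i$ and a zero in position $j$.

Call a state $s$ *tied* if its monomial $\prod_ey_e^{T_e(s)}$ has the same value under $v$ as that of another state $s'$. In that case $T(s)-T(s')\in\mathcal T$, so

$$s_j\,s-s'_j\,s'\in R_j,\qquad 0\le j\le N. \tag{9}$$

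Choose a set $I$ of at most $k$ positions such that no nonzero vector of $R_0$ vanishes on all of $I$. By (9) with $j=0$, the vector $s-s'$ is a nonzero element of $R_0$. Thus $s_j=-s_j'$ for some $j\in I$, and for this $j$ relation (9) gives $s+s'\in R_j$. Every tied state consequently belongs to

$$\bigcup_{j\in I}(R_0+R_j), \tag{10}$$

a union of at most $k$ subspaces of dimension at most $2k$.

A quadratic form vanishes on (10) if its coefficients satisfy at most $k\cdot k(2k+1)$ homogeneous linear conditions. By (7), some nonzero form

$$g=c\,s_0^2+\sum_ab_as_0h_a+\sum_{a<b}c_{ab}h_ah_b$$

vanishes on every tied state.

Insert this $g$ into (8). It is a nonzero function of $h$ alone, while $\xi$ is a nonzero function of $x$ alone, so at least one term is nonzero. No nonzero term comes from a tied state, so these terms have pairwise distinct values under $v$. Their sum cannot vanish, a contradiction. ∎

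### C. Openness

*Theorem 1:* Let $M\ge6K^{3/2}$. Then the regular points are dense in every fiber. Consequently,

$$w\longmapsto\big(p_w(C_1),\dots,p_w(C_K)\big)$$

is an open map from the whole weight space to the open probability simplex.

*Proof:* Suppose that a nonempty relatively open part of a fiber $Y$ has no regular point. It contains a smaller relatively open part $Y'$ that is a Nash manifold and on which $dZ$ has constant rank.

After shrinking $Y'$, Cramer's rule gives a Nash map $\xi:Y'\to\mathbb R^K$ with $\xi^{\mathsf T}dZ=0$ and with one coordinate identically equal to $1$. Shrinking again, we may assume that this map has constant rank, which is at most $K-1$.

Let $W$ be a connected component of a nonempty level set of $\xi$. It is a Nash manifold of codimension at most $K-1$ in $Y'$. By Lemma 2, it satisfies the tangent space hypothesis of Lemma 3 with $k=2K-1$. Moreover,

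$$k^2(2k+1)<16K^3<M^2/2,$$

so (7) holds. Since $\xi$ is constant on $W$, this contradicts Lemma 3.

Now let $O\subset\mathcal Q$ be open and let $f\in O$. There is a regular $f'\in O$ with $Z(f')=Z(f)$, so $Z(O)$ contains a neighborhood of $Z(f)$. Thus $Z$ is open. Normalization to total mass one is also open, and it removes the dependence on $w_\emptyset$. ∎

Openness requires at least $K-1$ weights. When every visible state is a cell, the least number of hidden units for which it holds therefore lies between $2^{(n+1)/2}-n-1$ and $\lceil6\cdot2^{3n/2}\rceil$.

## IV. Projection Without Spurious Local Minima

### A. Fully Connected Machines

*Theorem 2:* Let $q$ be any distribution supported on $L$ visible states, and let $M\ge6(L+1)^{3/2}$. Then every local minimum $w$ of $D$ satisfies $p_w=q$, and hence is a global minimum.

*Proof:* Take as cells the individual states in the support of $q$ and, if it is nonempty, the complement of the support. Then $K\le L+1$. The divergence is a convex function of the cell probabilities, and it vanishes at those of $q$.

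If $p_w\ne q$, then $D(w)>0$. Moving the cell probabilities toward those of $q$ therefore strictly decreases the divergence. By Theorem 1, every neighborhood of $w$ realizes some such movement. ∎

If $q$ has zeros, the theorem says that there is no local minimum at finite weights. The argument also applies to other losses. When $M\ge6\cdot2^{3n/2}$, a local minimum over the weights of any function of $p_w$ gives a local minimum of that function on the open simplex. This includes the conditional divergence used for input and output units.

*Corollary 1:* Under the hypothesis of Theorem 2, let $q$ be strictly positive. Then no nonoptimal equilibrium of the rule $\dot w=-\nabla D$, and no nonoptimal fixed point of the alternating projection algorithm of [1, Section VI], is Lyapunov stable.

*Proof:* Both dynamics are continuous in $w$, are stationary exactly at the critical points of $D$, and strictly decrease $D$ elsewhere. For alternating projections the decrease follows from [1, Theorems 7 and 8]. Accumulation points of bounded orbits are therefore critical.

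The critical set is semialgebraic, and $D$ is constant on each of its finitely many components. Thus a critical point $w$ has a compact neighborhood in which all critical points have the value $D(w)$. If $w$ is not optimal, Theorem 2 supplies arbitrarily close initial points with a smaller value. Their orbits must leave this neighborhood. ∎

### B. The Role of Connections Among Hidden Units

Theorem 2 does not follow from universality or from a count of parameters. The next example uses identical hidden units, a device studied by Fukumizu and Amari [23] for perceptrons.

*Proposition 1:* Let $n=8$, and keep all connections except those between two hidden units. For every $M\ge1$ there is a positive $q$ for which $D$ has a strict local minimum with $D>0$.

*Proof:* Put $\tilde x=(1,x)$ and $\sigma=\sum_ix_i$. The visible distribution is proportional to $e^{F_w(x)}$, where

$$F_w(x)=V(x)+\sum_{a=1}^M\log\cosh(\theta_a\cdot\tilde x)$$

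and $V$ is quadratic. Consider the point $V=0$, $\theta_a=(0,b,\dots,b)$.

The five functions

$$1,\quad\sigma^2,\quad\sigma\tanh b\sigma,\quad\operatorname{sech}^2b\sigma,\quad\sigma^2\operatorname{sech}^2b\sigma$$

of $|\sigma|\in\{0,2,4,6,8\}$ are linearly independent for large $b$. Indeed, after rescaling the last one, they tend to $1$, $\sigma^2$, $|\sigma|$, $1_{\sigma=0}$, and $1_{|\sigma|=2}$. Choose a function $\nu(x)$ of $|\sigma|$ whose inner products with them, summed over $x$, are $0,0,0,-1,-8$. Symmetry under permutations and under $x\mapsto-x$ gives

$$\sum_x\nu\,\tilde x\tilde x^{\mathsf T}=0,\qquad\sum_x\nu\,\tilde x\tanh b\sigma=0,\qquad\sum_x\nu\,\tilde x\tilde x^{\mathsf T}\operatorname{sech}^2b\sigma=-\mathrm{Id}.$$

Put $q=p_w+\epsilon\nu$ with small $\epsilon>0$. Then $\nabla D=-\epsilon\sum_x\nu\nabla F_w=0$, and

$$\nabla^2D=G-\epsilon\sum_x\nu\nabla^2F_w.$$

The second term contributes $\epsilon\sum_a|\delta\theta_a|^2$. The first is positive semidefinite, and it is positive on nonzero variations of the weights in $V$ alone. Hence the Hessian is positive definite. ∎

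For $M>2^8$ the infimum of $D$ is zero [6], so these minima are spurious.

## V. Learning Along the $m$-Geodesic

A function without spurious local minima may still have valleys that lead to infinite weights at a positive level. We now exclude this by constructing entire trajectories.

In this section, each state $x^1,\dots,x^L$ in the support of $q$ is assumed to be a cell. A *path* is continuous, and it is smooth except at finitely many times.

*Theorem 3:* Let $w_0$ and $q$ be arbitrary, and let $\gamma_t$ be the $m$-geodesic (4) from $p_{w_0}$ to $q$.

1) If $M\ge2K$, then for every $\epsilon\in(0,1)$ there is a path $w(t)$ starting at $w_0$ such that $p_{w(t)}\to q$ and

$$\left|\frac{p_{w(t)}(C_\alpha)}{\gamma_t(C_\alpha)}-1\right|\le\epsilon\qquad\text{for all }t\ge0\text{ and all }\alpha.$$

2) If $M\ge\max\{6K^{3/2},K^2+2K\}$, there is such a path with $p_{w(t)}(C_\alpha)=\gamma_t(C_\alpha)$ for all $t$ and $\alpha$.

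The construction first moves within a fiber until the hidden units nearly satisfy $L$ affine relations. It then lets these relations fail in $L$ different ways, one for each training pattern. We treat the two steps in two lemmas.

### A. Localization Within a Fiber

Represent $w_0$ by $f_0\in\mathcal Q$ of total mass one. Put $z=Z(f_0)$ and $Y=Z^{-1}(z)$.

In case 1), let $Y_0$ be the connected component of $Y$ containing $f_0$.

In case 2), assume for now that $f_0$ is regular. Choose $g_1,\dots,g_K\in\mathcal Q$ such that the matrix

$$J(\rho)=\big(\rho[1_{C_\alpha}g_\beta]\big)_{\alpha,\beta}$$

is invertible at $\rho_{f_0}$, and call its value there $J_0$. Choose $\delta>0$ so that every matrix with Euclidean distance at most $\delta$ from $J_0$ is invertible. Let $Y_0$ be the component of

$$\{f\in Y:|J(\rho_f)-J_0|<\delta\}$$

containing $f_0$. All its points are regular.

In both cases $Y_0$ is semialgebraic, path connected, and open in $Y$.

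*Lemma 4:* There is a probability measure $\bar\rho$ in the closure of $\{\rho_f:f\in Y_0\}$, and there are linearly independent affine functions $d_1,\dots,d_L$ of $h$, such that all the $d_a$ vanish on the support of $\bar\rho$.

*Proof:* We treat case 2). For small $\eta>0$, consider

$$\Psi_\eta(f)=\sum_s\rho_f(s)^2-\frac{2}{\delta^2}|J(\rho_f)-J_0|^2-\eta\sqrt{1+|f|^2}.$$

The first term is at most one on $Y$, and the last tends to $-\infty$ as $|f|\to\infty$. Hence $\Psi_\eta$ attains a maximum on the closure of $Y_0$ in $\mathcal Q$, at a point $f_\eta$. We have $\Psi_\eta\le-1$ where $|J-J_0|=\delta$, whereas $\Psi_\eta(f_0)>-1$. Thus $f_\eta$ lies in $Y_0$ and is a local maximum on $Y$. Pass to a sequence $\eta\to0$ along which $\rho_{f_\eta}\to\bar\rho$.

The affine functions of $h$ form a space of dimension $M+1$, and their squares lie in $\mathcal Q$. Suppose that $\bar\rho[u^2]$ is positive definite on a subspace $U$ of this space of dimension $K^2+K+1$. The conditions $\partial_uJ=0$ at $f_\eta$ cut out a subspace of $U$ of dimension greater than $K$. By Lemma 1 and (6), it contains a unit vector $u_\eta$ with

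$$0\ge\Delta_{u_\eta}\Psi_\eta(f_\eta)=2\sum_s\rho_{f_\eta}(s)^2u_\eta(s)^2+O(\eta).$$

Here we have used that $\sqrt{1+|f|^2}$ has bounded first and second derivatives. A limit point of $u_\eta$ is a unit vector of $U$ vanishing on the support of $\bar\rho$, a contradiction.

The affine functions vanishing on that support therefore form a space of dimension at least $M+1-K^2-K\ge L$. In case 1) we omit $J$ throughout, and the dimension is at least $M+1-K\ge L$. ∎

### B. A Quadratic Function That Selects the Patterns

*Lemma 5:* Let $d=(d_1,\dots,d_L)$ consist of linearly independent affine functions of $h$ with a common zero in $\{\pm1\}^M$. After an invertible linear change of $d$, there is a nonnegative $P\in\mathcal Q$ whose zero set is the disjoint union of the nonempty sets

$$\Sigma_0=\{s:d(h)=0\},\qquad\Sigma_a=\{s:d(h)=e_a,\ x=x^a\},\quad1\le a\le L.$$

Here $e_1,\dots,e_L$ is the standard basis of $\mathbb R^L$.

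*Proof:* The finite set $\Omega=d(\{\pm1\}^M)$ contains $0$ and spans $\mathbb R^L$. We use the classical construction of a Delaunay simplex. Let $Q$ be a positive definite quadratic form on $\mathbb R^L$. The polyhedron

$$\{b:\ b\cdot\omega\le Q(\omega)\text{ for all }\omega\in\Omega\}$$

is nonempty and contains no line, so it has a vertex $b$. At that vertex, equality holds for a basis $\omega_1,\dots,\omega_L$ chosen from $\Omega$.

Equality at a further point $\omega=\sum_ac_a\omega_a$, different from $0$ and from every $\omega_a$, would imply $Q(\omega)=\sum_ac_aQ(\omega_a)$. This is a nontrivial linear condition on $Q$, because $cc^{\mathsf T}\ne\operatorname{diag}(c)$. Over all choices of basis and further point there are finitely many such conditions, and we choose $Q$ to avoid them all.

Change coordinates so that $\omega_a=e_a$. Then $P_0(\omega)=Q(\omega)-b\cdot\omega$ is nonnegative on $\Omega$ and vanishes there exactly at $0,e_1,\dots,e_L$. Put

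$$P(s)=P_0(d(h))+\kappa\sum_{a=1}^Ld_a(h)\,(n-x\cdot x^a).$$

This belongs to $\mathcal Q$ and vanishes when $d=0$. When $d=e_a$ it equals $\kappa(n-x\cdot x^a)$, which for $\kappa>0$ is positive unless $x=x^a$. At all other values of $d$ it is positive if $\kappa$ is small enough. ∎

### C. Construction of the Trajectory

*Proof of Theorem 3:* Regard $q$ as a vector of cell probabilities and put $\tau=e^t-1$. Normalizing $z+\tau q$ gives the cell probabilities of $\gamma_t$. It is therefore enough to find a path from $f_0$ along which

$$Z=z+\tau q,\qquad\tau\ge0. \tag{11}$$

In case 2) this must hold exactly. In case 1) an arbitrarily small uniform error suffices, because every $z_\alpha$ is positive. We begin with case 2) and a regular $f_0$.

*Step 1: Approaching the localized measure.* Take $\bar\rho$, $d$, and $P$ from Lemmas 4 and 5. For a measure $\rho$ and $\theta\in\mathbb R^K$, put

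$$H_\rho(\theta)=\big(\rho[1_{C_\alpha}e^{\theta\cdot g}]\big)_\alpha,\qquad\theta\cdot g=\sum_\beta\theta_\beta g_\beta.$$

We have $H_{\bar\rho}(0)=z$, and the derivative $J(\bar\rho)$ at $0$ is invertible. Hence there are a closed ball $B$ about $0$ and a number $\zeta>0$ with the following property. Every smooth map within distance $\zeta$ of $H_{\bar\rho}$ in $C^1(B)$ has invertible derivative on $B$ and takes the value $z$ at exactly one point of $B$, an interior point.

Choose $f\in Y_0$ with $\rho_f$ close to $\bar\rho$, and join $f_0$ to $f$ within $Y_0$. For $0\le\lambda\le\infty$, put $\rho^\lambda=\rho_fe^{-\lambda P}$, where $\rho^\infty$ is the restriction of $\rho_f$ to $\{P=0\}$. Since $\bar\rho$ is supported on $\Sigma_0$,

$$\|\rho^\lambda-\bar\rho\|_1\le\|\rho_f-\bar\rho\|_1.$$

We may thus assume that every $H_{\rho^\lambda}$ is within $\zeta/2$ of $H_{\bar\rho}$ in $C^1(B)$.

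*Step 2: Adding mass at the patterns.* Define

$$\Phi(\theta,\lambda,\tau)=f+\theta\cdot g-\lambda P+\sum_{a=1}^Ld_a\log\left(1+\frac{\tau q(x^a)}{\rho_{f+\theta\cdot g}(\Sigma_a)}\right)\in\mathcal Q.$$

The last sum leaves the measure on $\Sigma_0$ unchanged and adds exactly the mass $\tau q(x^a)$ to $\Sigma_a$. Therefore the map

$$\theta\longmapsto Z(\Phi(\theta,\lambda,\tau))-\tau q \tag{12}$$

equals $H_{\rho^\infty}$ plus the contribution of the states with $P>0$. As $\lambda\to\infty$, that contribution tends to zero in $C^1(B)$, uniformly for bounded $\tau$. Choose a smooth function $\lambda(\tau)\ge0$ so large that the contribution is always smaller than $\zeta/2$. When $\tau=0$, the map (12) is $H_{\rho^\lambda}$.

First increase $\lambda$ from $0$ to $\lambda(0)$ with $\tau=0$, and then follow $(\lambda(\tau),\tau)$. Throughout, (12) takes the value $z$ at a unique $\theta\in B$. By the implicit function theorem, this $\theta$ varies smoothly on each of the two pieces. Initially it is $0$, because $Z(f)=z$.

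We have obtained a compact path of regular points in $Y$ starting at $f_0$, followed by a path satisfying (11).

*Step 3: Removing the initial pause.* For small $\tau_1>0$, traverse the path in $Y$ during $[0,\tau_1]$. During $[\tau_1,2\tau_1]$, traverse the portion $[0,2\tau_1]$ of the second path, and continue unchanged afterward. The error in (11) is $O(\tau_1)$, and it vanishes at $\tau=0$ and for $\tau\ge2\tau_1$.

For all small $\tau_1$, the points where the error is nonzero lie in one fixed compact set of regular points. Near that set, the implicit function theorem solves

$$Z\big(f'+dZ(f')^{\mathsf T}\mu\big)=Z(f')+r$$

for all sufficiently small $r$. The solution $\mu$ is smooth in $(f',r)$ and is zero when $r=0$. This correction removes the error and gives (11) exactly.

*Step 4: A singular initial point.* Let $f_0$ be arbitrary, and consider the semialgebraic set

$$\{f'\text{ regular}:\ Z(f')=z+\tau q\text{ for some }\tau>0\}.$$

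Its closure contains every regular point of $Y$, and hence contains $f_0$ by Theorem 1. Curve selection gives a semialgebraic arc that starts at $f_0$ and immediately enters this set.

Along the arc, $\tau$ starts at zero and becomes positive. After shortening, the arc is smooth and $\tau$ has positive derivative away from the initial point, so $\tau$ can serve as its parameter. This gives (11) on an interval $[0,\tau_0]$. The endpoint is regular. We normalize its mass and apply Steps 1–3 to the rest of the geodesic. This proves 2).

For 1), perform Steps 1 and 2 with $\theta=0$. By choosing $\rho_f$ close to $\bar\rho$ and $\lambda(\tau)$ large, we make the error in (11) uniformly as small as we wish. The reparameterization in Step 3 adds only $O(\tau_1)$. No correction is made, so regularity is not needed. ∎

### D. Consequences for Learning

*Corollary 2:* If $q$ is supported on $L$ states and $M\ge2(L+1)$, then $D$ has infimum zero on every connected component of every nonempty set $\{w:D(w)<c\}$.

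*Proof:* Use the cells from the proof of Theorem 2. By convexity, the path in Theorem 3, part 1), satisfies

$$D(w(t))\le e^{-t}D(w_0)-\log(1-\epsilon).$$

If $D(w_0)<c$ and $\epsilon$ is small, the path stays in $\{D<c\}$. Since $p_{w(t)}\to q$, we have $D(w(t))\to0$. ∎

*Corollary 3:* Let $M\ge\max\{6\cdot2^{3n/2},\,4^n+2^{n+1}\}$. For every $w_0$ and $q$ there is a path $w(t)$, $t\ge0$, starting at $w_0$ and solving the natural gradient equation (3) at all but finitely many times, such that

$$p_{w(t)}=q+e^{-t}(p_{w_0}-q),\qquad D(w(t))\le e^{-t}D(w_0).$$

If $q$ is strictly positive, the path can be chosen to converge to finite weights that realize $q$.

*Proof:* Apply Theorem 3, part 2), with every visible state as a cell. Then $\dot p=q-p$, and hence

$$G\dot w=\sum_x\dot p(x)\nabla\log p_w(x)=\sum_x\big(q(x)-p_w(x)\big)\nabla\log p_w(x)=-\nabla D.$$

The bound on $D$ follows from convexity.

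If $q$ is positive, extend the segment slightly beyond $q$ to a positive distribution $q'$. The path toward $q'$ realizes $q$ at a finite time. Reparameterizing this finite portion gives the last assertion. ∎

## VI. Conclusions

The absence of spurious local minima and the $m$-geodesic learning trajectory were derived in [1] from $e$-flatness. Wide, fully connected machines have both properties for a different reason. The square of a perturbation of the connections at one unit is again an admissible energy. This makes every fiber too large to lie in the singular set, and it allows the hidden units to be reorganized without changing the visible probabilities.

Two questions remain. We have not determined the least width for openness, which is bounded above by $O(K^{3/2})$ and below only by the parameter count. Also, (3) is underdetermined for a wide machine, and Corollary 3 establishes that a global solution exists. It does not show that the particular solution selected by the pseudoinverse of $G$ is global, nor does it bound the cost of computing a trajectory.

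## Appendix

### A. Semialgebraic Sets

The following facts can be found in [24, Chapters 2, 8, and 9]. A Nash manifold or map is one that is both semialgebraic and real analytic.

1) A semialgebraic set is a finite disjoint union of Nash manifolds. Every nonempty relatively open subset of it contains a nonempty relatively open Nash manifold.

2) A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a semialgebraic path.

3) A point in the closure of a semialgebraic set is the initial point of a continuous semialgebraic arc that otherwise lies in the set (curve selection). A semialgebraic function of one variable is analytic, with derivative of constant sign or identically zero, on each interval left after removing finitely many points.

4) The coordinate functions on a connected Nash manifold generate an integral domain. The transcendence degree of any subset of them equals the dimension of the image under the corresponding projection. This is the maximal rank of that projection.

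### B. Valuations

A real valuation of a field $\mathbb F$ is a map $v:\mathbb F\setminus\{0\}\to\mathbb R$ with $v(ab)=v(a)+v(b)$ and $v(a+b)\ge\min\{v(a),v(b)\}$ whenever $a+b\neq0$. We use three facts [25].

1) A finite sum in which exactly one term has least value is nonzero.

2) If $\mathbb F$ is finitely generated over $\mathbb R$, any real values prescribed on a transcendence basis extend to a valuation of $\mathbb F$ that is trivial on $\mathbb R$.

3) For a valuation trivial on $\mathbb R$, elements whose values are linearly independent over $\mathbb Q$ are algebraically independent over $\mathbb R$. This follows from 1), because distinct monomials in them have distinct values.

## References

[1] S. Amari, K. Kurata, and H. Nagaoka, "Information geometry of Boltzmann machines," *IEEE Trans. Neural Networks*, vol. 3, pp. 260–271, 1992.

[2] D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, "A learning algorithm for Boltzmann machines," *Cognitive Science*, vol. 9, pp. 147–169, 1985.

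[3] S. Amari, "Natural gradient works efficiently in learning," *Neural Computation*, vol. 10, pp. 251–276, 1998.

[4] W. Byrne, "Alternating minimization and Boltzmann machine learning," *IEEE Trans. Neural Networks*, vol. 3, pp. 612–620, 1992.

[5] L. Younes, "Synchronous Boltzmann machines can be universal approximators," *Appl. Math. Lett.*, vol. 9, pp. 109–113, 1996.

[6] N. Le Roux and Y. Bengio, "Representational power of restricted Boltzmann machines and deep belief networks," *Neural Computation*, vol. 20, pp. 1631–1649, 2008.

[7] G. Montúfar and J. Rauh, "Hierarchical models as marginals of hierarchical models," *Int. J. Approx. Reasoning*, vol. 88, pp. 531–546, 2017.

[8] G. Montúfar and J. Morton, "Dimension of marginals of Kronecker product models," *SIAM J. Appl. Algebra Geom.*, vol. 1, pp. 126–151, 2017.

[9] F. Kunstner, R. Kumar, and M. Schmidt, "Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent," in *Proc. AISTATS*, 2021.

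[10] J. van Oostrum, J. Müller, and N. Ay, "Invariance properties of the natural gradient in overparametrised systems," *Information Geometry*, vol. 6, pp. 51–67, 2023.

[11] A. Datar and N. Ay, "Convergence properties of natural gradient descent for minimizing KL divergence," arXiv:2504.19259, 2025.

[12] G. Zhang, J. Martens, and R. Grosse, "Fast convergence of natural gradient descent for over-parameterized neural networks," in *Proc. NeurIPS*, 2019.

[13] Y. Khoo and J. Pan, "Understanding gradient dynamics of restricted Boltzmann machines for variational inference," arXiv:2612.05267, 2026.

[14] L. Venturi, A. S. Bandeira, and J. Bruna, "Spurious valleys in one-hidden-layer neural network optimization landscapes," *J. Mach. Learn. Res.*, vol. 20, 2019.

[15] Q. Nguyen, "On connected sublevel sets in deep learning," in *Proc. ICML*, 2019.

[16] T. Ding, D. Li, and R. Sun, "Suboptimal local minima exist for wide neural networks with smooth activations," *Math. Oper. Res.*, vol. 47, 2022.

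[17] M. Nouiehed and M. Razaviyayn, "Learning deep models: Critical points and local openness," *INFORMS J. Optim.*, vol. 4, 2022.

[18] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[19] R. Eldan, F. Koehler, and O. Zeitouni, "A spectral condition for spectral gap: Fast mixing in high-temperature Ising models," *Probab. Theory Related Fields*, vol. 182, pp. 1035–1051, 2022.

[20] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, pp. 1–67, 1992.

[21] R. Bieri and J. R. J. Groves, "The geometry of the set of characters induced by valuations," *J. Reine Angew. Math.*, vol. 347, pp. 168–195, 1984.

[22] A. Dickenstein and L. F. Tabera, "Singular tropical hypersurfaces," *Discrete Comput. Geom.*, vol. 47, pp. 430–453, 2012.

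[23] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Networks*, vol. 13, pp. 317–327, 2000.

[24] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[25] A. J. Engler and A. Prestel, *Valued Fields*. Berlin: Springer, 2005.
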